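# The Exact Label Complexity of Agnostic Active Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that labels are expensive and that nothing is assumed about how they are generated. How many of them are needed to compete with kernel ridge regression? Existing upper bounds are stated, up to constants or logarithms, in terms of the effective dimension $d_\lambda=\sum_j h_j$, where $h_j=\kappa_j/(\kappa_j+\lambda)$ and the $\kappa_j$ are the eigenvalues of the kernel. We determine the answer, leading constant included, for every kernel and every input distribution. Bringing the regularized loss within a factor $1+\epsilon$ of its optimum takes $(1+o(1))\,d_\lambda/\epsilon$ labels. If the output is charged only for its prediction loss, the same target takes $(1+o(1))\,d^*_\lambda/\epsilon$ labels, where $d^*_\lambda=\sum_j(1-\sqrt{1-h_j})^2$ can be smaller than $d_\lambda$ by an unbounded factor. The upper bounds use non-adaptive determinantal designs, and the lower bounds hold against adaptive learners. As applications, we improve the label complexity of constrained least squares and compute the agnostic analogue of Pinsker's constant.

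## 1 Introduction

In active regression, a learner knows where it will be asked to predict, and it pays for each label that it observes. The problem is called agnostic when the labels are arbitrary. The noise may then be biased, and it may be concentrated wherever it does most harm. The aim is to come within a factor $1+\epsilon$ of a reference predictor that has access to all the labels.

For a linear model of dimension $d$, the order $d/\epsilon$ is known to be correct. Kernel models have infinite dimension, and one has to find the quantity that replaces $d$. Earlier work can be sorted into four groups.

1. **Independent leverage score sampling** (e.g., Alaoui and Mahoney, 2015; Cohen and Migliorati, 2017). Avron et al. (2019) and Erdélyi et al. (2020) use $O(d_\lambda\log d_\lambda)$ labels to approximate the ridge objective within a constant factor. The lower bound of Avron et al. counts eigenvalues above a threshold, so it meets $d_\lambda$ only under a condition on the spectrum. For constrained least squares in dimension $d$, Gajjar et al. (2026) obtain, with constant probability, a bound of order $d_{\rm eff}\log(d)/\epsilon^2$. Here $d_{\rm eff}$ is a ridge effective dimension adapted to the constraint.

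2. **Spectral sparsification.** Chen and Price (2019) prove the $\Theta(d/\epsilon)$ bound for linear models, and Dolbeault and Chkifa (2024) reach the leading constant $1$. Such methods also remove logarithms in ridge problems. For instance, Kacham and Woodruff (2020) build coresets of size $O(d_\lambda/\epsilon)$ when all labels are available.

3. **Volume sampling.** Determinantal designs give unbiased estimators for linear models (Dereziński et al., 2019, 2022). Their regularized versions have been analyzed under well-specified or Bayesian models (Dereziński and Warmuth, 2018; Dereziński, Liang and Mahoney, 2020).

4. **Nonparametric statistics.** Pinsker (1980) found the exact minimax constant for ellipsoids under Gaussian white noise. For misspecified models, Rakhlin et al. (2017) determine rates of regret. The smaller dimension $\sum_j h_j^2$ appears in the variance of ridge regression, in analyses that still require the sample size to exceed $d_\lambda$ (Hsu et al., 2014).

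These results leave open whether $d_\lambda$ is the right parameter for a given kernel, and what the constant is. We answer both questions. Our designs belong to the third group. Their determinantal point processes are built from the covariance of an adversary's labels, which is found by an iterative procedure.

### 1.1 Contributions

**Theoretical contributions.** We prove the following.

- **Theorem 2.** Let $D$ be any matrix with $I-D$ invertible. From $m$ entries of a vector $y$, chosen without looking at it, one can predict $y$ nearly as well as $Dy$ does. The expected squared error grows by a factor arbitrarily close to $m/(m-\|D\|_F^2)$, or less.
- **Theorem 5 and Corollary 6.** For every kernel and input distribution, the label complexity is asymptotic to $d_\lambda/\epsilon$ for the regularized loss and to $d^*_\lambda/\epsilon$ for the prediction loss. Adaptive queries do not improve either constant.

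**Applications.** Corollary 8 gives a bound of order $d_\lambda/\epsilon$ for least squares under a convex constraint, and $d_\lambda/\epsilon^2$ under an arbitrary compact one. Neither has a logarithm. Theorem 9 gives the exact asymptotic minimax regret for Sobolev-type balls.

### 1.2 Organization of the paper

Section 2 defines the problem and the tools. Section 3 states the main theorems and proves the lower bounds. Section 4 treats the two applications. Section 5 constructs the design, which proves Theorem 2, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Background

### 2.1 Problem considered

Let $(\mathcal X,\nu)$ be a known probability space. A *label distribution* assigns to each $x\in\mathcal X$ a law for a real label $Y$, with $\mathbb E Y^2<\infty$ when $x\sim\nu$. Write $g(x)=\mathbb E[Y\mid x]$ and $s^2=\mathbb E\,\mathrm{Var}(Y\mid x)$. The loss of $f\in L^2(\nu)$ is
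$$L(f)=\mathbb E(f(x)-Y)^2=s^2+\|f-g\|^2 .$$
A *learner with budget $m$* queries $m$ points, possibly at random and adaptively. It receives a fresh label for each query and outputs some $\hat f\in L^2(\nu)$.

A kernel is described by orthonormal functions $\varphi_j\in L^2(\nu)$ and eigenvalues $\kappa_1\ge\kappa_2\ge\dots>0$, which are finite in number or tend to zero. Its Hilbert space is
$$\mathcal H=\Big\{f=\sum_j f_j\varphi_j:\ \|f\|_{\mathcal H}^2=\sum_j f_j^2/\kappa_j<\infty\Big\}.$$
For $\lambda>0$, the benchmark is $\mathrm{OPT}_\lambda=\min_{f\in\mathcal H}\{L(f)+\lambda\|f\|_{\mathcal H}^2\}$.

**Definition (label complexities).** $m_{\rm pred}(\epsilon)$ is the least budget of a learner that satisfies
$$\mathbb E\,L(\hat f)\le(1+\epsilon)\,\mathrm{OPT}_\lambda$$
for every label distribution. $m_{\rm reg}(\epsilon)$ is defined in the same way, with $\hat f\in\mathcal H$ and the requirement
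$$\mathbb E\big[L(\hat f)+\lambda\|\hat f\|_{\mathcal H}^2\big]\le(1+\epsilon)\,\mathrm{OPT}_\lambda .$$

The first requirement is the usual oracle inequality of learning theory. The second asks for an approximate solution of the ridge problem itself.

### 2.2 Two effective dimensions

Let $H$ be the operator that multiplies $\varphi_j$ by $h_j=\kappa_j/(\kappa_j+\lambda)$ and vanishes on the orthogonal complement of the $\varphi_j$. Put $g_j=\langle g,\varphi_j\rangle$. Completing the square gives, for $f\in\mathcal H$,
$$L(f)+\lambda\|f\|_{\mathcal H}^2=\mathrm{OPT}_\lambda+\sum_j\frac{(f_j-h_jg_j)^2}{h_j},\qquad \mathrm{OPT}_\lambda=s^2+\|(I-H)^{1/2}g\|^2. \tag{1}$$
Define
$$D_\lambda=I-(I-H)^{1/2},\qquad d_\lambda=\sum_j h_j,\qquad d^*_\lambda=\|D_\lambda\|_F^2=\sum_j\big(1-\sqrt{1-h_j}\big)^2 .$$
By (1), the predictor $D_\lambda g$ has loss exactly $\mathrm{OPT}_\lambda$. Since $h/2\le1-\sqrt{1-h}\le h$ on $[0,1]$,
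$$\tfrac14\sum_jh_j^2\ \le\ d^*_\lambda\ \le\ \sum_jh_j^2\ \le\ d_\lambda .$$
The last inequality can be far from tight. With $N$ eigenvalues equal to $1/N$ and $\lambda=N^{-1/2}$, we have $d_\lambda\sim\sqrt N$ while $d_\lambda^*\to1/4$.

### 2.3 Determinantal point processes

Let $\Sigma\in\mathbb R^{n\times n}$ be positive definite with eigenvalues $\sigma=(\sigma_1,\dots,\sigma_n)$, and let $1\le m<n$. The *$m$-DPP* of $\Sigma$ draws a set $S$ of size $m$ with probability proportional to $\det\Sigma_{SS}$. It can be sampled in polynomial time (Kulesza and Taskar, 2012).

To each $S$ we attach the interpolation matrix $W_S$, given by $W_Sy=\Sigma_{:S}\Sigma_{SS}^{-1}y_S$, and the residual matrix
$$R_S=(I-W_S)\Sigma(I-W_S)^\top=\Sigma-\Sigma_{:S}\Sigma_{SS}^{-1}\Sigma_{S:}.$$
Let $e_k$ be the $k$-th elementary symmetric polynomial, and put
$$\rho_k=(k+1)\,e_{k+1}(\sigma)/e_k(\sigma),\qquad 0\le k\le n .$$

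**Lemma 1.** *Under the $m$-DPP, $\operatorname{tr}\mathbb ER_S=\rho_m$ and $\mathbb ER_S\preceq\frac{\rho_m}{m+1}I$.*

The trace formula is due to Deshpande et al. (2006). The eigenvalues of $\mathbb ER_S$ are also known (Belhadji et al., 2020). Appendix C contains a proof.

## 3 Sampling theorems

We start with a statement about finite vectors, and then derive the label complexities from it. For matrices, $\|\cdot\|$ is the operator norm.

### 3.1 Matching a linear smoother with $m$ labels

Call $W\in\mathbb R^{n\times n}$ an *$m$-query matrix* if it has at most $m$ nonzero columns. Computing $Wy$ then requires only $m$ entries of $y$.

**Theorem 2.** *Let $D\in\mathbb R^{n\times n}$ with $I-D$ invertible, and let $m>\|D\|_F^2$ be an integer. Let $A$ be any matrix with $n$ columns, and let $\eta>0$. There is a finitely supported random $m$-query matrix $W$ such that, for all $y\in\mathbb R^n$,*
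$$\mathbb E\|A(Wy-y)\|^2\ \le\ (1+\eta)\,\frac{\min\{m\|A\|^2,\ \|A\|_F^2\}}{m-\|D\|_F^2}\ \|Dy-y\|^2 .$$

For $A=I$, the factor is $(1+\eta)(1-\|D\|_F^2/m)^{-1}$. Factors of this form occur in asymptotic risk formulas for random features (e.g., Bach, 2024). Here the bound is non-asymptotic and holds for every $y$, with no incoherence assumption on $D$.

The proof, in Section 5, follows the minimax principle of Yao (1977): it suffices to do well against each distribution of $y$. The next two lemmas show that the $m$-DPP of that distribution's second moment matrix does so.

**Lemma 3.** *The sequence $\rho_0,\dots,\rho_n$ is convex.*

This property was conjectured by Dereziński, Khanna and Mahoney (2020), who wanted it for passing from random-size to fixed-size DPPs. We use it for the same purpose. A short proof is in Appendix C, and we claim no priority for it.

**Lemma 4.** *For every $D\in\mathbb R^{n\times n}$ with $\|D\|_F^2<m<n$,*
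$$\rho_m\ \le\ \frac{m}{m-\|D\|_F^2}\ \operatorname{tr}\big((I-D)\Sigma(I-D)^\top\big).$$

*Proof.* Choose $t>0$ such that $\sum_j\sigma_j/(\sigma_j+t)=m$. Let $N$ be a sum of independent Bernoulli variables with these $n$ summands as their means. Then $\mathbb EN=m$, and $\mathbb P(N=k)$ is proportional to $e_k(\sigma)t^{-k}$. Hence
$$\rho_k\,\mathbb P(N=k)=t\,(k+1)\,\mathbb P(N=k+1).$$
Summing over $k$ gives $\mathbb E\rho_N=tm$. By Lemma 3 and Jensen's inequality, $\rho_m\le tm$.

The quadratic function $D\mapsto\operatorname{tr}((I-D)\Sigma(I-D)^\top)+t\|D\|_F^2$ is minimized at $\Sigma(\Sigma+tI)^{-1}$. Its minimum is $t\sum_j\sigma_j/(\sigma_j+t)=tm$. Therefore
$$t\,(m-\|D\|_F^2)\le\operatorname{tr}\big((I-D)\Sigma(I-D)^\top\big),$$
and the two inequalities together give the claim. ∎

For an orthogonal projection $D$, a slightly sharper bound is due to Guruswami and Sinop (2012). We need general $D$ because the smoother $D_\lambda$ shrinks every direction partially.

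### 3.2 The label complexity of kernel regression

Write $x_+=\max(x,0)$.

**Theorem 5.** *For every $\nu$, every kernel, and all $\lambda,\epsilon>0$,*
$$\frac1\epsilon\sum_j\Big(1-\sqrt{(1+\epsilon)(1-h_j)}\Big)_+^2\ \le\ m_{\rm pred}(\epsilon)\ \le\ \Big\lfloor\frac{d^*_\lambda}{\epsilon}+d^*_\lambda\Big\rfloor+1,$$
$$\frac1\epsilon\sum_j\Big(\sqrt{h_j}-\sqrt{\epsilon(1-h_j)}\Big)_+^2\ \le\ m_{\rm reg}(\epsilon)\ \le\ \Big\lfloor\frac{d_\lambda}{\epsilon}+d^*_\lambda\Big\rfloor+1 .$$
*The upper bounds are achieved by non-adaptive learners.*

The upper bounds come from Theorem 2 with $D=D_\lambda$, taking $A=I$ and $A=H^{1/2}$ respectively. Appendix A carries out the reduction to finite vectors. The lower bounds are proved in Section 3.3.

**Corollary 6.** *For every $\nu$, every kernel and every $\lambda>0$,*
$$\lim_{\epsilon\to0}\epsilon\,m_{\rm pred}(\epsilon)=d^*_\lambda,\qquad \lim_{\epsilon\to0}\epsilon\,m_{\rm reg}(\epsilon)=d_\lambda ,$$
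*where the limits may be infinite.*

*Proof.* Multiply the bounds of Theorem 5 by $\epsilon$, and apply monotone convergence to the lower bounds. ∎

We make three comments.

1. The result holds for each kernel separately, and it depends on the eigenvalues alone. The shape of the eigenfunctions does not affect the leading term.
2. The difference between the two dimensions comes from directions with small $h_j$. In such a direction, the coefficient $h_jg_j/2$ already lowers the prediction loss by about $h_jg_j^2$, which is all that the benchmark gains. A squared error in estimating $g_j$ then has weight about $h_j^2/4$. In the regularized loss, by (1), it has weight $h_j$.
3. At a fixed $\epsilon$ the bounds need not coincide. In particular, the lower bounds discard the directions with $h_j\le\epsilon/(1+\epsilon)$.

### 3.3 A lower bound that holds for every design

The adversary makes a label noisy in proportion to how useful it would be. Every query is then equally unhelpful, as in the equivalence theorem of Kiefer and Wolfowitz (1960).

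**Lemma 7.** *Let $\mathcal J$ be a nonempty finite set of indices, let $w_j,\tau_j>0$ for $j\in\mathcal J$, and let $t>0$. Draw independent $g_j\sim\mathcal N(0,t\tau_j)$ and set $g=\sum_{j\in\mathcal J}g_j\varphi_j$. There is a function $v\ge0$ with $\int v\,d\nu=mt$ and the following property. If the label at $x$ has law $\mathcal N(g(x),v(x))$, then any estimates $\hat g_j$ based on $m$ adaptive queries satisfy*
$$\mathbb E\sum_{j\in\mathcal J}w_j(\hat g_j-g_j)^2\ \ge\ t\sum_{j\in\mathcal J}w_j\frac{\tau_j}{1+\tau_j}.$$

*Proof.* By scaling, assume $t=1$. Fix pointwise representatives of the $\varphi_j$, and let $\varphi(x)=(\varphi_j(x))_{j\in\mathcal J}$. Put
$$p_j=\frac{\tau_j}{1+\tau_j},\qquad q=\sum_jw_jp_j^2,\qquad v(x)=\frac mq\sum_jw_jp_j^2\varphi_j(x)^2 .$$
Then $\int v\,d\nu=m$. A query with $v(x)=0$ has $\varphi(x)=0$ and carries no information, so we omit such queries.

The rule that selects the queries depends on $g$ only through past labels. The posterior of $(g_j)$ is therefore Gaussian, with precision matrix
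$$\Lambda=\operatorname{diag}(1/\tau_j)+\sum_k\frac{\varphi(x_k)\varphi(x_k)^\top}{v(x_k)} .$$
The posterior risk of any estimate is at least $\sum_jw_j(\Lambda^{-1})_{jj}$.

Let $P=\operatorname{diag}(p_j)$. Expanding $(\Lambda^{-1}-P)\Lambda(\Lambda^{-1}-P)\succeq0$ gives $\Lambda^{-1}\succeq2P-P\Lambda P$. By the choice of $v$, each query contributes exactly $q/m$ to $\sum_jw_jp_j^2\Lambda_{jj}$. Whatever points were queried, it follows that
$$\sum_jw_j(\Lambda^{-1})_{jj}\ \ge\ \sum_jw_j\Big(2p_j-\frac{p_j^2}{\tau_j}-p_j^2\Big)=\sum_jw_jp_j .\qquad∎$$

*Proof of the lower bounds in Theorem 5.* Draw the label distribution as in Lemma 7, with $t=1$. Then $s^2=m$, and (1) gives
$$\mathbb E\,\mathrm{OPT}_\lambda=m+\sum_{j\in\mathcal J}(1-h_j)\tau_j .$$

For the prediction loss, take $w_j=1$ and $\hat g_j=\langle\hat f,\varphi_j\rangle$. The lemma gives $\mathbb EL(\hat f)\ge m+\sum_{j\in\mathcal J}\tau_j/(1+\tau_j)$. Averaging the learner's guarantee over $g$ yields
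$$\epsilon m\ \ge\ \sum_{j\in\mathcal J}\Big[\frac{\tau_j}{1+\tau_j}-(1+\epsilon)(1-h_j)\tau_j\Big].$$

For the regularized loss, take $w_j=h_j$ and $\hat g_j=\langle\hat f,\varphi_j\rangle/h_j$. By (1), the excess over $\mathrm{OPT}_\lambda$ is at least $\sum_{j\in\mathcal J}h_j(\hat g_j-g_j)^2$. Hence
$$\epsilon m\ \ge\ \sum_{j\in\mathcal J}\Big[\frac{h_j\tau_j}{1+\tau_j}-\epsilon(1-h_j)\tau_j\Big].$$

Each bracket has the form $w\tau/(1+\tau)-b\tau$. When $w>b>0$, its maximum over $\tau>0$ is $(\sqrt w-\sqrt b)^2$, attained at $\tau=\sqrt{w/b}-1$. Let $\mathcal J$ exhaust the indices with $w>b$. ∎

## 4 Application to two problems: constrained least squares and Sobolev-type balls

### 4.1 Application to constrained least squares

Let $X\in\mathbb R^{n\times d}$ be known, and let $y\in\mathbb R^n$ be fixed and hidden. Let $\mathcal C\subset\mathbb R^d$ be nonempty and compact. Write $\ell(w)=\|Xw-y\|^2$ and $\mathrm{opt}=\min_{\mathcal C}\ell$.

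Choose any $Q\succ0$ such that $\mathcal C\subset\{w:w^\top Qw\le1\}$. Put $H=X(X^\top X+\lambda Q)^{-1}X^\top$ and $d_\lambda=\operatorname{tr}H$.

**Corollary 8.** *There are non-adaptive algorithms that read $m$ entries of $y$ and return $\hat w\in\mathcal C$, with the following guarantees.*

1. *If $\mathcal C$ is convex and $m>d_\lambda(1+1/\epsilon)$, then $\mathbb E\,\ell(\hat w)\le(1+\epsilon)\,\mathrm{opt}+(4+\epsilon)\lambda$.*
2. *If $\epsilon\le1/4$ and $m>d_\lambda(1+1/\epsilon^2)$, then $\mathbb E\,\ell(\hat w)\le\mathrm{opt}+10\epsilon(\mathrm{opt}+\lambda)$, with no convexity assumption.*

Given a constant-factor estimate of $\mathrm{opt}$, one obtains a $1+O(\epsilon)$ approximation by taking $\lambda\asymp\epsilon\cdot\mathrm{opt}$ in the first case and $\lambda\asymp\mathrm{opt}$ in the second. Fitting a quadratic form to the constraint is the approach of Gajjar et al. (2026). Compared with their bound, the logarithm disappears, and for convex sets $1/\epsilon^2$ becomes $1/\epsilon$.

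*Proof.* Let $\delta=\epsilon$ in the first case and $\delta=\epsilon^2$ in the second. Apply Theorem 2 with $D=I-(I-H)^{1/2}$, $A=H^{1/2}$ and $\eta$ small. Put $\hat y=Wy$ and $E=\|H^{1/2}(\hat y-y)\|^2$. We have $\|D\|_F^2\le d_\lambda$ and
$$\|Dy-y\|^2=y^\top(I-H)y=\min_w\{\ell(w)+\lambda w^\top Qw\}\le\mathrm{opt}+\lambda .$$
Thus $\mathbb EE\le\delta(\mathrm{opt}+\lambda)$.

Let $\hat w$ minimize $\|Xw-\hat y\|$ over $\mathcal C$, let $w^*$ minimize $\ell$ over $\mathcal C$, and put $\Delta=X(\hat w-w^*)$. Then
$$\ell(\hat w)-\mathrm{opt}=\big[\|X\hat w-\hat y\|^2-\|Xw^*-\hat y\|^2\big]+2\langle\hat y-y,\Delta\rangle .$$
The Cauchy–Schwarz inequality for the form $X^\top X+\lambda Q$ gives, for every $\gamma>0$,
$$2\langle\hat y-y,\Delta\rangle\le E/\gamma+\gamma(\|\Delta\|^2+4\lambda).$$

If $\mathcal C$ is convex, the bracket is at most $-\|\Delta\|^2$, and $\gamma=1$ proves the first claim.

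In general, the bracket is at most $0$ and $\|\Delta\|^2\le2\ell(\hat w)+2\,\mathrm{opt}$. Taking $\gamma=\epsilon$ gives $(1-2\epsilon)\mathbb E\,\ell(\hat w)\le(1+3\epsilon)\mathrm{opt}+5\epsilon\lambda$, which implies the second claim. ∎

### 4.2 Application to Sobolev-type balls

Let $\mathrm{opt}_B=\min\{L(f):\|f\|_{\mathcal H}\le B\}$. Define the minimax regret
$$\mathcal R_m=\inf_{\text{learners with budget }m}\ \ \sup_{\mathrm{opt}_B\le R^2}\ \big(\mathbb EL(\hat f)-\mathrm{opt}_B\big),$$
where the supremum is over label distributions.

**Theorem 9.** *Let $\kappa_j=j^{-\alpha}$ with $\alpha>1/2$, and fix $B,R>0$. For any $\nu$ and any eigenfunctions, as $m\to\infty$,*
$$\mathcal R_m\sim(1+\alpha)\,B^2\Big(\frac{c_\alpha R^2}{\alpha B^2m}\Big)^{\frac{\alpha}{\alpha+1}},\qquad c_\alpha=\int_0^\infty\Big(1-\frac1{\sqrt{1+u^{-\alpha}}}\Big)^2du .$$

The proof is in Appendix B. Pinsker's risk for the same ellipsoid, under white noise of variance $R^2/m$, is given by the same formula with $c_\alpha$ replaced by $\int_0^1(1-u^{\alpha/2})^2du$. For $\alpha=2$ the two constants are $2-\pi/2$ and $1/3$. In that case, the agnostic regret exceeds Pinsker's risk by the factor $(6-3\pi/2)^{2/3}\approx1.18$.

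## 5 Implementation

We now construct the design of Theorem 2. The cases $m\ge n$ and $A=0$ are trivial, so we exclude them. Let $0<\eta\le1$ and set
$$M=(I-D)^{-1},\qquad c=\frac{\min\{m\|A\|^2,\|A\|_F^2\}}{m-\|D\|_F^2},\qquad c'=(1+\eta)^2c .$$
The algorithm tracks the label vectors that are currently predicted worst, using matrix multiplicative weights (Arora and Kale, 2007). It responds to them with a determinantal sample.

> **Algorithm 1.** Set $\beta=\eta^2/(c'n)$ and $T=\lceil n\log(n)/\eta^3\rceil$. For $k=1,\dots,T$:
>
> 1. Let $Z_k$ be $\exp(\beta\sum_{i<k}G_i)$ divided by its trace, and put $\Sigma=M(Z_k+\frac\eta nI)M^\top$.
> 2. Draw $S$ from the $m$-DPP of $\Sigma$, repeating until $\operatorname{tr}(AR_SA^\top)\le c'$.
> 3. Put $W_k=W_S$ and $G_k=M^\top(I-W_k)^\top A^\top A(I-W_k)M$.
>
> Output the uniform distribution on $W_1,\dots,W_T$.

*Proof of Theorem 2.* In each round, $\operatorname{tr}((I-D)\Sigma(I-D)^\top)=1+\eta$. Lemmas 1 and 4 give
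$$\mathbb E\operatorname{tr}(AR_SA^\top)\le\min\{\|A\|^2,\ \|A\|_F^2/m\}\,\rho_m\le(1+\eta)c .$$
By Markov's inequality, each draw in step 2 succeeds with probability at least $\eta/(1+\eta)$.

For the accepted set, $\operatorname{tr}((Z_k+\frac\eta nI)G_k)=\operatorname{tr}(AR_SA^\top)\le c'$. Since $G_k\succeq0$, this implies both $\operatorname{tr}(Z_kG_k)\le c'$ and $\|\beta G_k\|\le\eta$. In particular, $e^{\beta G_k}\preceq I+(1+\eta)\beta G_k$.

Let $\Phi_k=\operatorname{tr}\exp(\beta\sum_{i\le k}G_i)$, so that $\Phi_0=n$. The Golden–Thompson inequality $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$ for symmetric $U,V$ gives
$$\Phi_k\le\Phi_{k-1}\operatorname{tr}(Z_ke^{\beta G_k})\le\Phi_{k-1}\,e^{(1+\eta)\beta c'} .$$
Therefore
$$\Big\|\frac1T\sum_{k=1}^TG_k\Big\|\le\frac{\log\Phi_T}{\beta T}\le\frac{\log n}{\beta T}+(1+\eta)c'\le(1+2\eta)(1+\eta)^2c .$$
Finally, for $z=(I-D)y$ we have $z^\top G_kz=\|A(W_ky-y)\|^2$. Averaging over $k$ and rescaling $\eta$ proves the theorem. ∎

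The algorithm never reads a label. In the real-arithmetic model with eigendecompositions, its expected running time is polynomial in the input size and $1/\eta$.

## 6 Conclusion

To first order in $1/\epsilon$, agnostic active kernel regression is governed by two spectral sums. The familiar $d_\lambda$ is the exact constant for solving the ridge problem. The smaller $d_\lambda^*$ is the exact constant for matching its optimal value in prediction loss.

Some questions remain. Our learners are given $\lambda$, and we do not know the cost of competing with all values of $\lambda$ from one design. The exact complexity at a fixed $\epsilon$ is not determined. Algorithm 1 is polynomial on a finite pool but far from linear, and we make no claim about running time on general domains.

## Appendix A. Proof of the upper bounds in Theorem 5

Assume that the relevant dimension is finite, and let $m$ be the stated upper bound. Put $a_1=\sqrt{1-h_1}>0$. We have $\|(I-D_\lambda)g\|\ge a_1\|g\|$, so (1) gives $s^2+\|g\|^2\le\mathrm{OPT}_\lambda/a_1^2$.

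**Step 1 (a finite partition).** Fix $\delta>0$. The operators $D_\lambda$ and $H^{1/2}$ are compact, and simple functions are dense in $L^2(\nu)$. Hence there is a partition of $\mathcal X$ into cells of masses $\nu_1,\dots,\nu_p>0$ such that the orthogonal projection $\Pi$ onto cellwise constant functions satisfies
$$\|D_\lambda-\Pi D_\lambda\Pi\|\le\delta,\qquad\|H^{1/2}(I-\Pi)\|\le\delta .$$

**Step 2 (a finite pool).** Fix $N>m$ and let $n=pN$. For each cell $i$ and each $l\le N$, let $Y_{il}$ be the label of an independent point drawn from $\nu$ conditioned on cell $i$. Reading one $Y_{il}$ costs one query. Put $y_{il}=\sqrt{\nu_i/N}\,Y_{il}$.

Let $J$ be the isometry that sends a cellwise constant function with values $f(i)$ to the vector with entries $\sqrt{\nu_i/N}\,f(i)$. Then $y=J\Pi g+z$, where $z$ has independent centered entries and
$$\mathbb E\|z\|^2=s^2+\|g-\Pi g\|^2,\qquad\mathbb E\|J^*z\|^2=\frac{\mathbb E\|z\|^2}{N}.$$
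Let $D=J\Pi D_\lambda\Pi J^*$. It satisfies $0\preceq D\prec I$ and $\|D\|_F^2\le d_\lambda^*$. Moreover,
$$\begin{aligned}\mathbb E\|Dy-y\|^2&\le\|\Pi g-\Pi D_\lambda\Pi g\|^2+\mathbb E\|z\|^2\\&=s^2+\|g-\Pi D_\lambda\Pi g\|^2\ \le\ (1+\delta/a_1)^2\,\mathrm{OPT}_\lambda .\end{aligned}\tag{2}$$

**Step 3 (prediction loss).** Draw $W$ from Theorem 2 with $A=I$, independently of the labels, and put $\hat y=Wy$. At least $N-m$ values of $l$ are such that no entry $(i,l)$ is read. Choose one of them uniformly, and let $\hat f$ equal $\sqrt{N/\nu_i}\,\hat y_{il}$ on cell $i$.

Given $W$ and $l$, the labels $Y_{1l},\dots,Y_{pl}$ are independent of $\hat f$. Hence
$$\mathbb EL(\hat f)=N\,\mathbb E\sum_i(\hat y_{il}-y_{il})^2\le\frac N{N-m}\,\mathbb E\|\hat y-y\|^2 .$$
By Theorem 2 and (2), this is at most
$$\frac{N}{N-m}\,(1+\eta)\,(1+\delta/a_1)^2\,\frac{m}{m-d^*_\lambda}\,\mathrm{OPT}_\lambda .$$
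The choice of $m$ gives $m/(m-d^*_\lambda)<1+\epsilon$. It remains to take $\eta$, $\delta$ and $1/N$ small. These choices do not depend on the label distribution.

**Step 4 (regularized loss).** Apply Theorem 2 with the finite-rank map $A=H^{1/2}J^*$, for which $\|A\|_F^2\le d_\lambda$. Put $\hat g=J^*Wy$ and $\hat f=H\hat g\in\mathcal H$. By (1), the regularized loss of $\hat f$ exceeds $\mathrm{OPT}_\lambda$ by $\|H^{1/2}(\hat g-g)\|^2$. Decompose
$$\hat g-g=J^*(Wy-y)+J^*z-(I-\Pi)g .$$
The triangle inequality in mean square bounds the expected excess by
$$\Big((1+\delta/a_1)\sqrt{\frac{(1+\eta)d_\lambda}{m-d^*_\lambda}}+\frac1{a_1\sqrt N}+\frac\delta{a_1}\Big)^2\,\mathrm{OPT}_\lambda .$$
Here $d_\lambda/(m-d^*_\lambda)<\epsilon$, so we conclude as in Step 3. ∎

## Appendix B. Proof of Theorem 9

Put $a(u)=(1+u^{-\alpha})^{-1/2}$, and choose
$$\lambda=\Big(\frac{c_\alpha R^2}{\alpha B^2m}\Big)^{\frac\alpha{\alpha+1}},\qquad\text{so that}\qquad\frac{R^2}{m}\,c_\alpha\lambda^{-1/\alpha}=\alpha B^2\lambda .\tag{3}$$
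We must show that $\mathcal R_m\sim(1+\alpha)B^2\lambda$. Note that $a_j:=\sqrt{1-h_j}=a(j\lambda^{1/\alpha})$.

**Upper bound.** The function $(1-a)^2$ is decreasing, so $d_\lambda^*\le c_\alpha\lambda^{-1/\alpha}=o(m)$. Theorem 5 applies with budget $m$ and any $\epsilon>d^*_\lambda/(m-d^*_\lambda)$. Since $\mathrm{OPT}_\lambda\le\mathrm{opt}_B+\lambda B^2$, the regret is at most $\epsilon R^2+(1+\epsilon)\lambda B^2$. Letting $\epsilon$ decrease to this threshold and using (3) gives $\mathcal R_m\le(1+o(1))(1+\alpha)B^2\lambda$.

**Lower bound.** We have $ua'(u)=\frac\alpha2a(1-a^2)$. Integration by parts therefore gives
$$\int_0^\infty(1-a)^2a(1+a)\,du=c_\alpha/\alpha .\tag{4}$$

Fix $\theta\in(0,1)$ and $U>0$. Draw the label distribution as in Lemma 7, with
$$\mathcal J=\{j\le U\lambda^{-1/\alpha}\},\qquad w_j=1,\qquad\tau_j=\frac{1-a_j}{a_j},\qquad t=\frac{\theta R^2}m .$$
Then $s^2=\theta R^2$. Consider the comparator $f=Hg$. With independent standard normal variables $\zeta_j$,
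$$\|f\|_{\mathcal H}^2=\frac t\lambda\sum_{j\in\mathcal J}(1-a_j)^2a_j(1+a_j)\zeta_j^2,\qquad L(f)-s^2=t\sum_{j\in\mathcal J}a_j^3(1-a_j)\zeta_j^2 .$$

By (3) and (4), the first sum has mean at most $(1+o(1))\theta B^2$, and its coefficients are $O(\lambda^{1/\alpha})$. The second has mean $O(\lambda)$ and coefficients $O(1/m)$. Bernstein's inequality shows that the event
$$\mathcal E=\{\|f\|_{\mathcal H}\le B,\ L(f)\le R^2\}$$
fails with probability $\exp(-\Omega(\lambda^{-1/\alpha}))$.

On $\mathcal E$ we have $\mathrm{opt}_B\le L(f)\le R^2$, and $\|g\|\le B+R$ because $\kappa_1=1$. Take any learner and project its output onto the $L^2(\nu)$ ball of radius $B+R$. Call the result $\hat f$. The projection cannot increase the loss on $\mathcal E$. The learner's worst-case regret, which is nonnegative, is thus at least $\mathbb E[(L(\hat f)-L(f))\mathbf 1_{\mathcal E}]$.

Outside $\mathcal E$, we use $L(\hat f)-L(f)\le(B+R+\|g\|)^2$. The function $g$ is Gaussian with $\mathbb E\|g\|^2\le t|\mathcal J|/a_1=O(\sqrt\lambda)$. By Cauchy–Schwarz, removing the indicator increases the expectation by at most $o(\lambda)$.

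Since $\tau_j/(1+\tau_j)=1-a_j$, Lemma 7 and (3) give
$$\mathbb E[L(\hat f)-L(f)]\ \ge\ t\sum_{j\in\mathcal J}(1-a_j)(1-a_j^3)\ \sim\ \theta B^2\lambda\,\frac\alpha{c_\alpha}\int_0^U(1-a)^2\big(1+a(1+a)\big)\,du .$$
By (4), the integral tends to $c_\alpha(1+1/\alpha)$ as $U\to\infty$. Letting $U\to\infty$ and $\theta\to1$ completes the proof. ∎

## Appendix C. Proof of two lemmas

*Proof of Lemma 1.* Let $v\in\mathbb R^n$ and $w=\Sigma v$. Consider the sum of the principal $m\times m$ minors of $\Sigma-ww^\top$. By the matrix determinant lemma, it equals
$$e_m(\sigma)\big(1-\mathbb E\,w_S^\top\Sigma_{SS}^{-1}w_S\big).$$
This sum is invariant under orthogonal changes of basis. Let $v_j$ be the coordinates of $v$ in an eigenbasis of $\Sigma$, and let $\sigma_{-j}$ be $\sigma$ with its $j$-th entry removed. Computed in that basis, the sum equals
$$e_m(\sigma)-\sum_j\sigma_j^2v_j^2\,e_{m-1}(\sigma_{-j}).$$
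Using $e_m(\sigma)=e_m(\sigma_{-j})+\sigma_je_{m-1}(\sigma_{-j})$, we obtain
$$\mathbb E\,v^\top R_Sv=\sum_jv_j^2\,\frac{\sigma_j\,e_m(\sigma_{-j})}{e_m(\sigma)} .$$
The numerators $\sigma_je_m(\sigma_{-j})$ sum to $(m+1)e_{m+1}(\sigma)$, and each is at most $e_{m+1}(\sigma)$. ∎

*Proof of Lemma 3.* Let $F(x)=\prod_j(1+\sigma_jx)$, so that $\rho_k=F^{(k+1)}(0)/F^{(k)}(0)$. Fix $k\le n-2$. By Rolle's theorem, all roots of $F^{(k)}$ are real and negative. Hence $F^{(k)}(x)=F^{(k)}(0)\prod_i(1+\xi_ix)$ with $\xi_i>0$.

Write $e_r$ for $e_r(\xi)$. Then $\rho_k=e_1$, $\rho_{k+1}=2e_2/e_1$ and $\rho_{k+2}=3e_3/e_2$. Therefore
$$\rho_k-2\rho_{k+1}+\rho_{k+2}=\frac{e_1^2e_2-4e_2^2+3e_1e_3}{e_1e_2}=\frac{\sum_{i<j}\xi_i\xi_j(\xi_i-\xi_j)^2}{e_1e_2}\ge0 .$$
To check the second equality, consider monomials with exponent patterns $(3,1)$, $(2,2)$, $(2,1,1)$ and $(1,1,1,1)$. Their coefficients are $1,2,5,12$ in $e_1^2e_2$, then $0,1,2,6$ in $e_2^2$, and $0,0,1,4$ in $e_1e_3$. ∎

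## References

- A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.
- S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *STOC*, 2007.
- H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. *STOC*, 2019.
- F. Bach. High-dimensional analysis of double descent for linear regression with random projections. *SIAM J. Math. Data Sci.*, 2024.
- A. Belhadji, R. Bardenet and P. Chainais. Kernel interpolation with continuous volume sampling. *ICML*, 2020.
- X. Chen and E. Price. Active regression via linear-sample sparsification. *COLT*, 2019.
- A. Cohen and G. Migliorati. Optimal weighted least-squares methods. *SMAI J. Comput. Math.*, 2017.
- M. Dereziński, K. L. Clarkson, M. W. Mahoney and M. K. Warmuth. Minimax experimental design: Bridging the gap between statistical and worst-case approaches to least squares regression. *COLT*, 2019.
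- M. Dereziński, R. Khanna and M. W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*, 2020.
- M. Dereziński, F. Liang and M. W. Mahoney. Bayesian experimental design using regularized determinantal point processes. *AISTATS*, 2020.
- M. Dereziński and M. K. Warmuth. Subsampling for ridge regression via regularized volume sampling. *AISTATS*, 2018.
- M. Dereziński, M. K. Warmuth and D. Hsu. Unbiased estimators for random design regression. *JMLR*, 2022.
- A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.
- M. Dolbeault and M. A. Chkifa. Randomized least-squares with minimal oversampling and interpolation in general spaces. *SIAM J. Numer. Anal.*, 2024.
- T. Erdélyi, C. Musco and C. Musco. Fourier sparse leverage scores and approximate kernel learning. *NeurIPS*, 2020.
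- A. Gajjar, S. Kumar, A. Makkar, C. Musco and Y. Zhou. Improved leverage score sampling for constrained active linear regression. arXiv:2611.23801, 2026.
- V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.
- D. Hsu, S. M. Kakade and T. Zhang. Random design analysis of ridge regression. *Found. Comput. Math.*, 2014.
- P. Kacham and D. P. Woodruff. Optimal deterministic coresets for ridge regression. *AISTATS*, 2020.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Found. Trends Mach. Learn.*, 2012.
- M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission*, 1980.
- A. Rakhlin, K. Sridharan and A. B. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 2017.
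- A. C.-C. Yao. Probabilistic computations: Toward a unified measure of complexity. *FOCS*, 1977.
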